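# Nemirovski's inequality beyond sums

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $C$ be the best constant in the weak variance form of Nemirovski's inequality, for sums of independent centered vectors in a real normed space of dimension $d$. We ask what becomes of this constant when the sum is replaced by an arbitrary square integrable function of independent variables, and the summands by its Efron–Stein increments. For the strong variance only a universal factor is lost, as follows from the solution of Enflo's problem. We show that this is false for the weak variance. The new constant is at most $12\,C\ln(ed/C)$, and the largest possible ratio of the two constants in dimension $d$ is of order $\ln(ed)$. The lower bound already holds for functions of Rademacher variables.

*Keywords and phrases:* Nemirovski's inequality, Efron–Stein inequality, weak variance, Enflo type, Gaussian processes.

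## 1. Introduction

Let $\mathbb B$ be a real normed space of finite dimension $d$. For $x_1,\dots,x_n\in\mathbb B$, put

$$w(x_1,\dots,x_n)=\sup_{\|t\|\le1}\sum_{i=1}^n\langle t,x_i\rangle^2=\sup_{\sum c_i^2\le1}\Big\|\sum_{i=1}^nc_ix_i\Big\|^2,\tag{1.1}$$

where $t$ ranges over the dual space. Consider a sum $S_n$ of independent, centered, square integrable vectors $X_1,\dots,X_n$ in $\mathbb B$. Inequalities of Nemirovski's type [5] bound $\mathbb E\|S_n\|^2$ by a multiple of the strong variance $\sum_i\mathbb E\|X_i\|^2$. Massart and Rossignol [11] put forward the smaller *weak variance* and studied the inequality

$$\mathbb E\|S_n\|^2\le C\,\mathbb E\,w(X_1,\dots,X_n).\tag{1.2}$$

Write $C_{\rm sum}(\mathbb B)$ for its best constant. They bound it by a multiple of $d$ in general, and by a multiple of $\ln(2d)$ in $\ell^\infty(\mathbb R^d)$.

One of their tools is the Efron–Stein inequality, which says that on the real line (1.2) extends far beyond sums. Let $Z$ be a square integrable $\mathbb B$-valued function of arbitrary independent variables $X_1,\dots,X_n$. Put $\Delta_iZ=Z-\mathbb E^{(i)}Z$, where $\mathbb E^{(i)}$ integrates over $X_i$ alone. Since $\Delta_iS_n=X_i$, both (1.2) and the Efron–Stein inequality are instances of

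$$\mathbb E\|Z-\mathbb EZ\|^2\le C\,v(Z),\qquad v(Z)=\mathbb E\,w(\Delta_1Z,\dots,\Delta_nZ).\tag{1.3}$$

Let $C_{\rm ES}(\mathbb B)$ be the best constant in (1.3), over all $n$ and all $Z$. *Are sums the worst case, up to a universal factor?*

Three known facts suggest that they are.

- For the strong variance and Rademacher variables, this is Enflo's problem, which Ivanisvili, van Handel and Volberg [8] answered affirmatively (see also [1]). Their method covers general independent variables, as we recall in Remark 3.2.
- For smooth functions of Gaussian variables, with partial derivatives as increments, the Maurey–Pisier inequality [12] gives the analogue of (1.3) with constant $(\pi^2/4)C_{\rm sum}(\mathbb B)$.
- For Rademacher variables, Pisier's inequality [12] compares $Z-\mathbb EZ$ with a randomly signed sum of the $\Delta_iZ$. By [8], its constant is bounded in terms of the cotype exponent and cotype constant of $\mathbb B$.

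Talagrand [13] showed that the constant in Pisier's inequality is unbounded in general, but his example does not decide our question. It gives a ratio of order $\ln^2n$ in (1.3), and it lives in $\ell^\infty(\mathbb R^{2^n})$, where sums already give a ratio of order $n$.

The purpose of this note is to show that the answer is negative, and to find the order of the loss. We prove that every $d$-dimensional space satisfies

$$C_{\rm sum}(\mathbb B)\le C_{\rm ES}(\mathbb B)\le12\,C_{\rm sum}(\mathbb B)\ln\frac{ed}{C_{\rm sum}(\mathbb B)},\tag{1.4}$$

and that, for a universal $c>0$,

$$c\ln(ed)\le\sup_{\dim\mathbb B=d}\frac{C_{\rm ES}(\mathbb B)}{C_{\rm sum}(\mathbb B)}\le12\ln(ed).\tag{1.5}$$

The upper bound adapts the argument of [8]. The lower bound is our main result. Its difficulty is that one must control *all* sums in the space, and not only those formed from the increments of the chosen function.

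Section 2 collects some Gaussian tools, and Section 3 proves (1.4). The example is built in Section 4. Section 5 deduces (1.5) and shows that (1.4) gives the right worst-case order when $C_{\rm sum}$ is at least a fixed power of $d$. Section 6 describes what is left open.

## 2. Some Gaussian tools

Throughout, $\gamma=(\gamma_a)$ is a standard Gaussian vector, $|\cdot|$ denotes a Euclidean norm or a cardinality, and a tilde marks an independent copy.

We use two classical facts [4]. If $Y_1,\dots,Y_J$ are centered Gaussian variables with variances at most $\sigma^2$, then

$$\mathbb E\max_jY_j\le\sigma\sqrt{2\ln J}.\tag{2.1}$$

If $Y$ is an $L$-Lipschitz function of $\gamma$ with median $\mu$, then

$$\operatorname{Var}Y\le L^2,\qquad\mathbb P(Y>\mu+u)\le e^{-u^2/(2L^2)}\quad(u\ge0).\tag{2.2}$$

We also need John's theorem [2], in the following form. There are functionals $t_j$ of norm one and weights $c_j>0$ such that

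$$\sum_jc_j=d,\qquad\|x\|^2\le\sum_jc_j\langle t_j,x\rangle^2\quad(x\in\mathbb B).\tag{2.3}$$

Call a finite sum $B=\sum_a\gamma_ax_a$ *normalized* if $w(x_1,x_2,\dots)\le1$. In that case $B$ is a 1-Lipschitz function of $\gamma$, and $\operatorname{Var}\langle t,B\rangle\le\|t\|^2$ for every $t$. Define

$$G(\mathbb B)=\sup\{\mathbb E\|B\|^2:\ B\text{ normalized}\}.$$

The following comparisons are standard.

**Proposition 2.1.** *One has $1\le G(\mathbb B)\le C_{\rm sum}(\mathbb B)\le2\pi G(\mathbb B)$ and $C_{\rm sum}(\mathbb B)\le C_{\rm ES}(\mathbb B)\le d$.*

*Proof.* A single unit vector gives $G\ge1$. Let the $\varepsilon$'s be independent Rademacher variables. Applying (1.2) to the vectors $\varepsilon_{a,j}x_a/\sqrt J$, $j\le J$, and letting $J\to\infty$ gives $G\le C_{\rm sum}$ by the central limit theorem. Symmetrization and Jensen's inequality give

$$\mathbb E\|S_n\|^2\le4\,\mathbb E\Big\|\sum_i\varepsilon_iX_i\Big\|^2\le2\pi\,\mathbb E\Big\|\sum_i\gamma_iX_i\Big\|^2\le2\pi G\,\mathbb E\,w(X_1,\dots,X_n).$$

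Finally, (1.3) contains (1.2), and $C_{\rm ES}\le d$ follows from (2.3) and the Efron–Stein inequality for each $\langle t_j,Z\rangle$. □

The next two lemmas, proved in the appendix, will be applied to the point where a Gaussian polynomial attains its maximum. The first is an energy increment argument in the style of Frieze and Kannan [7].

**Lemma 2.2.** *Let $z$ be a random vector in the unit ball of a Euclidean space, and let $\eta>0$. There is a partition $\mathcal P$ of the probability space into at most $2^{4/\eta^2}$ events such that $\xi=z-\mathbb E[z\mid\mathcal P]$ satisfies $\mathbb E\langle\xi,\tilde\xi\rangle^2\le\eta$.*

The second says that a tensor product of two such well spread vectors is almost uncorrelated with $\gamma$. It rests on the fourth moment case of the noncommutative Khintchine inequality [10].

**Lemma 2.3.** *Let $u_1,u_2$ be random vectors in finite-dimensional Euclidean spaces, depending arbitrarily on each other and on $\gamma$. Assume that $|u_r|\le2$ and $\mathbb E\langle u_r,\tilde u_r\rangle^2\le\eta$ for $r=1,2$, where $\eta>0$. Then*

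$$\big|\mathbb E[\gamma\otimes u_1\otimes u_2]\big|\le10\,\eta^{1/8}.$$

## 3. Nonlinearity costs at most a logarithm

For $y\in\{-1,1\}^n$, let $y^{(i)}$ be $y$ with its $i$-th sign reversed. Products of vectors of $\mathbb R^n$ are taken coordinatewise.

**Theorem 3.1.** *If $\dim\mathbb B=d$ and $k=C_{\rm sum}(\mathbb B)$, then $C_{\rm ES}(\mathbb B)\le12\,k\ln(ed/k)$.*

*Proof.* Write $v=v(Z)$ and $\|Y\|_{L^2}=(\mathbb E\|Y\|^2)^{1/2}$. For $y\in\{-1,1\}^n$, form the sample whose $i$-th entry is $X_i$ if $y_i=1$ and $\tilde X_i$ otherwise. Let $F(y)$ and $a_i(y)$ be the values of $Z$ and $\Delta_iZ$ on this sample. Note that $F(y)-a_i(y)$ does not depend on $y_i$.

Let $\varepsilon$ be uniform on the cube, with $\varepsilon,\gamma,X,\tilde X$ independent, and let $\bar F$ be the average of $F$ over the cube. Since $F(\varepsilon)$ and $F(-\varepsilon)$ are independent copies of $Z$,

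$$\|Z-\mathbb EZ\|_{L^2}\le\|F(\varepsilon)-F(-\varepsilon)\|_{L^2}\le2\|F(\varepsilon)-\bar F\|_{L^2}.\tag{3.1}$$

For $s\ge0$, put $\zeta_i=-1$ if $\gamma_i>s$ and $\zeta_i=1$ otherwise. Put $p=\mathbb P(\gamma_1>s)$ and $F_s(y)=\mathbb E_\gamma F(y\zeta)$, so that $F_0=\bar F$. With $\phi$ the normal density, $\mathbb E[\gamma_i\mid\zeta_i]$ equals $\phi(s)/p$ if $\zeta_i=-1$, and $-\phi(s)/(1-p)$ otherwise. Differentiating the law of $\zeta$ therefore gives

$$\frac{d}{ds}F_s(y)=-\sum_i\mathbb E_\gamma[\gamma_iF(y\zeta)]=-\mathbb E_\gamma\sum_i\gamma_i\,a_i(y\zeta).\tag{3.2}$$

The second equality holds because $(F-a_i)(y\zeta)$ does not involve $\gamma_i$. This is the identity of [8] in a Gaussian parametrization. As $\varepsilon\zeta$ is uniform and independent of $\gamma$, Jensen's inequality and Proposition 2.1 yield

$$\|F_s(\varepsilon)-\bar F\|_{L^2}\le s\,\Big\|\sum_i\gamma_ia_i(\varepsilon)\Big\|_{L^2}\le s\sqrt{kv}.\tag{3.3}$$

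Passing from $F$ to $F_s$ multiplies the Walsh coefficients of degree $j$ by $(1-2p)^j$, and $(1-(1-2p)^j)^2\le2pj$. Hence, for $\|t\|\le1$,

$$\mathbb E\langle t,F(\varepsilon)-F_s(\varepsilon)\rangle^2\le2p\sum_i\mathbb E\Big\langle t,\frac{a_i(\varepsilon)-a_i(\varepsilon^{(i)})}2\Big\rangle^2\le2pv\le e^{-s^2/2}v.$$

Choose $s=\sqrt{2\ln(d/k)}$. Then (2.3) gives $\|F(\varepsilon)-F_s(\varepsilon)\|_{L^2}\le\sqrt{kv}$. With (3.1) and (3.3), we obtain

$$\mathbb E\|Z-\mathbb EZ\|^2\le4(1+s)^2kv\le12(1+s^2/2)\,kv=12\,k\ln(ed/k)\,v.\qquad\square$$

**Remark 3.2.** Suppose that all independent centered sums in $\mathbb B$ satisfy $\mathbb E\|S_n\|^2\le C\sum_i\mathbb E\|X_i\|^2$. In (3.2), replace $\gamma_i$ by $\mathbb E[\gamma_i\mid\zeta_i]$. Its standard deviation is $\phi(s)/\sqrt{p(1-p)}$, whose integral over $s\ge0$ is $\pi/2$. Thus

$$\mathbb E\|Z-\mathbb EZ\|^2\le\pi^2C\sum_i\mathbb E\|\Delta_iZ\|^2.$$

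This is the argument of [8], and the dimension plays no part in it.

## 4. A space where the logarithm is needed

For a function $f$ on the cube, write $\Delta_if(y)=\frac12(f(y)-f(y^{(i)}))$. These are the Efron–Stein increments of $Z=f(\varepsilon)$. In this section $m$ is an integer larger than a suitable universal constant $m_0$, and

$$M=m^{26},\qquad n=m^{54},\qquad N=n^8=m^{432}.$$

The exponents have not been optimized.

**Theorem 4.1.** *For every integer $m\ge m_0$, there are a normed space $\mathbb B_m$ of dimension $N$ and an odd function $f:\{-1,1\}^n\to\mathbb B_m$ such that:*

*(i) for every $y$, $\ \|f(y)\|\ge\frac12M\ln m$ and $w(\Delta_1f(y),\dots,\Delta_nf(y))\le10$;*

*(ii) $G(\mathbb B_m)\le500\,M^2\ln m$.*

Thus $C_{\rm ES}(\mathbb B_m)\ge M^2\ln^2m/40$, whereas $C_{\rm sum}(\mathbb B_m)\le1000\pi M^2\ln m$.

### 4.1. The construction

Let $K=[-1,1]^n$ and $\|g\|_K=\max_K|g|$. Equip $\mathbb R^n$ with the scalar product $z\cdot y=\frac1n\sum_iz_iy_i$, for which $K$ lies in the unit ball.

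Markov's inequality [3] states that a polynomial of degree at most $m$ bounded by 1 on $[-1,1]$ has its derivative bounded by $m^2$ there. Apply it on segments of $K$. For every polynomial $g$ of degree at most $m$ and all $z,z'\in K$, we get

$$|\partial_ig(z)|\le m^2\|g\|_K,\qquad\Big|\sum_i\partial_ig(z)(z_i'-z_i)\Big|\le2m^2\|g\|_K.\tag{4.1}$$

We start from a polynomial substitute for the logarithm in Talagrand's example [13]:

$$q(u)=\sum_{j\le m,\ j\text{ odd}}\frac{u^j}j,\qquad H=q(1).$$

Then $\frac12\ln m\le H\le\sqrt m$, and on $[-1,1]$,

$$|q'(u)|\le m,\qquad(1-|u|)\,|q'(u)|\le1,\qquad|q''(u)|\le m^2.\tag{4.2}$$

To keep the dimension polynomial in $m$, we sample monomials, as is done for dot product kernels in [9]. For a word $I=(i_1,\dots,i_j)$ with letters in $\{1,\dots,n\}$, write $z^I=z_{i_1}\cdots z_{i_j}$. Let $\nu$ be the law of a word whose length is the odd integer $j\le m$ with probability $1/(jH)$, and whose letters are independent and uniform. Then

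$$H\,\mathbb E_\nu(zy)^I=q(z\cdot y).$$

Fix a grid $K_0\subset K$ of $(4mn^3)^n\le e^{n^2/10}$ points, such that every point of $K$ is within $1/(4mn^3)$ of $K_0$ in the maximum norm. Moving to the nearest grid point changes a monomial of degree at most $m$ by at most $n^{-3}/4$.

**Lemma 4.2.** *There are words $I_1,\dots,I_N$ of odd lengths at most $m$ such that the polynomial*

$$D(z)=\frac1N\sum_{l=1}^Nz^{I_l}-\mathbb E_\nu z^I$$

*satisfies $\|D\|_K\le n^{-3}$.*

*Proof.* Draw the words independently from $\nu$. For fixed $z\in K$, Hoeffding's inequality gives $\mathbb P(|D(z)|>n^{-3}/2)\le2e^{-n^2/8}$. By a union bound, some choice has $|D|\le n^{-3}/2$ on $K_0$, and hence $|D|\le n^{-3}$ on $K$. □

Fix such words. For $b\in\mathbb R^N$ and $z\in K$, put

$$g_b(z)=\frac HN\sum_{l=1}^Nb_l\,z^{I_l},\qquad r(z)=\frac1m+\frac1n\sum_{i=1}^n(1-|z_i|)\in(0,2].$$

The space $\mathbb B_m$ is $\mathbb R^N$ with the norm

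$$\|b\|=\max\Big\{M\|g_b\|_K,\ \ \max_{z\in K,\ i\le n}n\,r(z)\,|\partial_ig_b(z)|,\ \ \frac{\|b\|_\infty}{\sqrt m}\Big\},\tag{4.3}$$

and the function is

$$f(y)=(y^{I_1},\dots,y^{I_N}).$$

The first term of (4.3) makes $f$ large. The other two cost $f$ only a bounded weak variance, but they severely restrict which Gaussian vectors are normalized.

### 4.2. The nonlinear function

*Proof of Theorem 4.1(i).* The function $f$ is odd, and $g_{f(y)}(y)=H$. So $\|f(y)\|\ge MH\ge\frac12M\ln m$.

We have $g_{f(y)}(z)=q(z\cdot y)+HD(zy)$. Lemma 4.2 and (4.1) give

$$|g_{f(y)}(z)-q(z\cdot y)|\le\frac1n,\qquad|n\,\partial_ig_{f(y)}(z)-y_i\,q'(z\cdot y)|\le\frac1n.\tag{4.4}$$

By (1.1), it suffices to bound $\sum_j\langle t,\Delta_jf(y)\rangle^2$ for the three kinds of functionals $t$ in (4.3).

If $\langle t,b\rangle=Mg_b(z)$, then (4.2) and (4.4) give $|\langle t,\Delta_jf(y)\rangle|\le2mM/n$ for every $j$. The sum is at most $4m^2M^2/n=4$.

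Next let $\langle t,b\rangle=n\,r(z)\,\partial_ig_b(z)$. Since $r(z)\le1/m+1-|z\cdot y|$, we have $r(z)|q'(z\cdot y)|\le2$ for all $y$, by (4.2). Thus $|\langle t,\Delta_if(y)\rangle|\le3$. For $j\ne i$, the bound on $q''$ gives $|\langle t,\Delta_jf(y)\rangle|\le4m^2/n$. The sum is at most $9+16m^4/n\le10$.

If $\langle t,b\rangle=b_l/\sqrt m$, the sum is at most 1, because $y^{I_l}$ involves at most $m$ variables. □

### 4.3. Gaussian sums

*Proof of Theorem 4.1(ii).* Let $B$ be a normalized Gaussian vector in $\mathbb B_m$. By (4.3), for every fixed $z\in K$,

$$\operatorname{Var}g_B(z)\le M^{-2},\qquad\operatorname{Var}\big(n\,r(z)\,\partial_ig_B(z)\big)\le1,\qquad\operatorname{Var}B_l\le m.\tag{4.5}$$

In particular, $\mathbb E\|B\|_\infty\le\sqrt{2m\ln(2N)}\le m$.

On $K$, each $|\partial_iz^I|$ is largest at $\mathbf 1=(1,\dots,1)$. Hence, by (4.4),

$$n|\partial_ig_b(z)|\le\|b\|_\infty\,n\,\partial_ig_{f(\mathbf 1)}(\mathbf 1)\le2m\|b\|_\infty.$$

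The last two terms in (4.3) therefore contribute at most $5m^2\le M$ to $\mathbb E\|B\|$. We shall prove that

$$\mathbb E\|g_B\|_K\le2\lambda+14,\qquad\lambda=\sqrt{2\ln(4n)}.\tag{4.6}$$

This suffices: since $4\lambda^2=432\ln m+8\ln4$, (2.2) then gives

$$\mathbb E\|B\|^2\le M^2(2\lambda+15)^2+1\le500M^2\ln m.$$

Let $z^*$ maximize $g_B$ on $K_0$, with ties broken in a fixed order. As $g_B$ is odd,

$$\mathbb E\|g_B\|_K\le\mathbb Eg_B(z^*)+Hn^{-3}\,\mathbb E\|B\|_\infty\le\mathbb Eg_B(z^*)+1.\tag{4.7}$$

We expand $g_B$ around a point that carries little information on $B$, in the spirit of mean-field approximation [6]. Apply Lemma 2.2 to $z^*$ with $\eta=m^{-24}$, and put

$$\theta=\mathbb E[z^*\mid\mathcal P],\qquad\xi=z^*-\theta.$$

Then $\theta$ takes its values in a deterministic finite set $\Theta\subset K$, and

$$\sqrt{2\ln|\Theta|}\le2.4\,m^{24},\qquad\mathbb E(\xi\cdot\tilde\xi)^2\le m^{-24}.\tag{4.8}$$

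Define a random linear functional $\mathcal R$ on polynomials of degree at most $m$ by

$$g(z^*)=g(\theta)+\sum_i\partial_ig(\theta)\,\xi_i+\mathcal Rg.\tag{4.9}$$

By (4.1), $|\mathcal Rg|\le4m^2\|g\|_K$. We now bound the three terms of (4.9) for $g=g_B$.

*The constant term.* By (2.1), (4.5) and (4.8),

$$\mathbb Eg_B(\theta)\le M^{-1}\sqrt{2\ln|\Theta|}\le1.\tag{4.10}$$

*The linear term.* For fixed $\vartheta\in\Theta$, put

$$Y_\vartheta=\max_{z\in K}\sum_i\Big[\partial_ig_B(\vartheta)(z_i-\vartheta_i)-\frac{\lambda}{n\,r(\vartheta)}|z_i-\vartheta_i|\Big]\ge0.$$

This variable vanishes if $n\,r(\vartheta)|\partial_ig_B(\vartheta)|\le\lambda$ for all $i$. By (4.5), that event has probability at least $1-2ne^{-\lambda^2/2}=1/2$. So $0$ is a median of $Y_\vartheta$.

By (4.1) and (4.3), $Y_\vartheta$ is a Lipschitz function of $\gamma$ with constant $L=2m^2/M=2m^{-24}$. Therefore

$$\mathbb E\max_{\vartheta\in\Theta}Y_\vartheta\le\int_0^\infty\min\big(1,|\Theta|e^{-u^2/(2L^2)}\big)\,du\le L\big(\sqrt{2\ln|\Theta|}+\sqrt{\pi/2}\big)\le5.$$

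Conditionally on $\mathcal P$, the variable $\xi_i$ is centered and lies in $[-1-\theta_i,1-\theta_i]$. Its positive and negative parts have the same mean, so $\mathbb E[|\xi_i|\mid\mathcal P]\le2(1-|\theta_i|)$. It follows that

$$\mathbb E\sum_i\partial_ig_B(\theta)\,\xi_i\le5+\lambda\,\mathbb E\frac{\sum_i|\xi_i|}{n\,r(\theta)}\le5+2\lambda.\tag{4.11}$$

*The remainder.* Let $\rho_I$ be the value of $\mathcal R$ on the monomial $z^I$. Then

$$|\rho_I|\le4m^2,\qquad\mathcal Rg_b=\frac HN\sum_lb_l\,\rho_{I_l}.$$

The covariance matrix of $B$, for the standard scalar product of $\mathbb R^N$, has trace at most $mN$. Write $B=B'+B''$, where $B'$ is the projection of $B$ on $n^3$ leading eigenvectors. The covariance of $B''$ has operator norm at most $mN/n^3$.

For each fixed value of $(z^*,\theta)$, the corresponding linear form in $B''$ thus has standard deviation at most

$$\frac HN\sqrt{\frac{mN}{n^3}}\cdot4m^2\sqrt N\le4m^3n^{-3/2}.$$

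There are at most $|K_0||\Theta|\le e^{n^2/2}$ such values. By (2.1),

$$\mathbb E\,\mathcal Rg_{B''}\le4m^3n^{-1/2}\le1.\tag{4.12}$$

Now write $B'=\sum_a\gamma'_a\beta_a$, where $\gamma'$ is a standard Gaussian vector of dimension at most $n^3$ and $\sum_a|\beta_a|^2\le mN$. By the Cauchy–Schwarz inequality,

$$\mathbb E\,\mathcal Rg_{B'}\le H\sqrt m\,\Big(\frac1N\sum_l\big|\mathbb E[\gamma'\rho_{I_l}]\big|^2\Big)^{1/2}.\tag{4.13}$$

We first estimate this average with the sample of words replaced by $\nu$. Fix a length $j\le m$. Identify the $j$-th tensor power of $(\mathbb R^n,\cdot)$ with $L^2$ of the uniform measure on words of length $j$. Expand $(\theta+\xi)^{\otimes j}$ and group the terms according to the first two positions of $\xi$. This gives

$$(\rho_I)_I=\sum_{1\le a<a'\le j}\Big[\theta^{\otimes(a-1)}\otimes\xi\Big]\otimes\Big[\theta^{\otimes(a'-a-1)}\otimes\xi\otimes(z^*)^{\otimes(j-a')}\Big].$$

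Each bracket $u$ has one factor $\xi$, and its other factors lie in the unit ball. Thus $|u|\le2$ and $\langle u,\tilde u\rangle^2\le(\xi\cdot\tilde\xi)^2$. By (4.8), Lemma 2.3 applies to each of the at most $m^2/2$ terms, with the bound $10m^{-3}$. Summing and then averaging over $j$, we obtain

$$\mathbb E_\nu\big|\mathbb E[\gamma'\rho_I]\big|^2\le25\,m^{-2}.\tag{4.14}$$

To return to the sample, take an independent copy of $(\gamma',\mathcal R)$. For each word $I$,

$$\big|\mathbb E[\gamma'\rho_I]\big|^2=\mathbb E\big[\langle\gamma',\tilde\gamma'\rangle\,\rho_I\tilde\rho_I\big].$$

The difference $\frac1N\sum_l\rho_{I_l}\tilde\rho_{I_l}-\mathbb E_\nu\rho_I\tilde\rho_I$ is obtained from the polynomial $D(zz')$ by applying $\mathcal R$ in $z$ and $\tilde{\mathcal R}$ in $z'$. By Lemma 4.2, its absolute value is at most $16m^4n^{-3}$. Also $\mathbb E|\langle\gamma',\tilde\gamma'\rangle|\le n^{3/2}$. The averages in (4.13) and (4.14) therefore differ by at most $16m^4n^{-3/2}\le m^{-2}$, and

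$$\mathbb E\,\mathcal Rg_{B'}\le H\sqrt{26/m}\le6.\tag{4.15}$$

Adding (4.7), (4.10), (4.11), (4.12) and (4.15) gives (4.6). □

## 5. The worst case in dimension $d$

Direct sums allow us to prescribe both the dimension and a bound on the constant for sums.

**Theorem 5.1.** *There is a universal constant $\kappa$ with the following property. For every $d\ge2$ and every $k\in[\ln(2d),d]$, some $d$-dimensional space $\mathbb B$ satisfies*

$$C_{\rm sum}(\mathbb B)\le\kappa k,\qquad C_{\rm ES}(\mathbb B)\ge\kappa^{-1}k\ln\big(e\min(k,d/k)\big).$$

*The second inequality is witnessed by a function of Rademacher variables.*

*Proof.* Let $\mathbb F$ be a normed space with $J\dim\mathbb F\le d$. Equip $\mathbb B=\mathbb F^J\times\mathbb R^{d-J\dim\mathbb F}$ with the norm

$$\|(b^1,\dots,b^J,u)\|=\max\Big(\sum_j\|b^j\|,\ \|u\|_\infty\Big).$$

Suppose that $w(x_1,x_2,\dots)\le1$ in $\mathbb B$. Let $w_j$ be the value of $w$ on the $j$-th components, attained at a functional $t_j$. Every functional $(\pm t_1,\dots,\pm t_J,0)$ has norm at most one, so averaging over the signs gives $\sum_jw_j\le1$. Hence $(\sum_j\sqrt{w_j})^2\le J$. Using Minkowski's inequality for the first $J$ components, and (2.1) and (2.2) for the last, we get

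$$G(\mathbb B)\le J\,G(\mathbb F)+2\ln(2d)+1.\tag{5.1}$$

Let $h=\min(k,d/k)$, and suppose first that $h\ge m_0^{432}$. Take

$$m=\lfloor h^{1/432}\rfloor,\qquad\mathbb F=\mathbb B_m,\qquad J=\Big\lfloor\frac k{M^2\ln m}\Big\rfloor\ge1.$$

Then $JN\le kh\le d$. By (5.1) and Theorem 4.1(ii), $G(\mathbb B)\le503k$, and Proposition 2.1 bounds $C_{\rm sum}(\mathbb B)$.

Let $Z=(f(\varepsilon^1),\dots,f(\varepsilon^J),0)$, with independent uniform $\varepsilon^j$. Then $Z$ is centered, $\|Z\|\ge\frac12JM\ln m$ and $v(Z)\le10J$. Consequently

$$C_{\rm ES}(\mathbb B)\ge\frac{JM^2\ln^2m}{40}\ge\frac{k\ln m}{80},$$

and $\ln m$ is at least a universal multiple of $\ln(eh)$.

If $h<m_0^{432}$, take $\mathbb F=\mathbb R$, $J=\lfloor k\rfloor$ and $Z=(\varepsilon_1,\dots,\varepsilon_J,0)$. Then $G(\mathbb B)\le4k$ and $C_{\rm ES}(\mathbb B)\ge J\ge k/2$, which suffices because $h$ is bounded. □

If in addition $k\ge d^\alpha$ for some $\alpha\in(0,1]$, then $\ln(e\min(k,d/k))\ge\alpha\ln(ed/k)$. In this range Theorems 3.1 and 5.1 match, up to a factor depending only on $\alpha$.

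**Corollary 5.2.** *Inequality (1.5) holds for every $d\ge1$.*

*Proof.* The upper bound follows from Theorem 3.1 and $C_{\rm sum}\ge1$. For the lower bound, take $k=\sqrt d$ in Theorem 5.1 when $d$ is large. For bounded $d$, use $C_{\rm ES}\ge C_{\rm sum}$. □

For operators, the gap becomes a qualitative one.

**Corollary 5.3.** *There is a bounded operator $T$ on a separable Banach space such that $\mathbb E\|TS_n\|^2\le v(S_n)$ for all independent centered square integrable sums, while $\mathbb E\|T(Z-\mathbb EZ)\|^2/v(Z)$ is unbounded over nonconstant functions $Z$ of Rademacher variables.*

*Proof.* By Theorem 5.1, for each $j\ge1$ there is a space $\mathbb F_j$ in which some function of Rademacher variables has ratio at least $4^jC_{\rm sum}(\mathbb F_j)$ in (1.3). On the $c_0$-sum of these spaces, let $T$ multiply the $j$-th component by $(2^jC_{\rm sum}(\mathbb F_j))^{-1/2}$. Coordinate projections do not increase $w$, so $\mathbb E\|TS_n\|^2\le\sum_j2^{-j}v(S_n)$. The function chosen in $\mathbb F_j$ gives a ratio of at least $2^j$. □

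## 6. Perspective

We have determined the order of the worst loss in dimension $d$. Its dependence on $C_{\rm sum}$, however, is determined only when $C_{\rm sum}$ is at least a power of $d$. Among spaces that share with $\ell^\infty(\mathbb R^d)$ a constant of order $\ln d$ for sums, our results place the largest $C_{\rm ES}$ between multiples of $\ln d\,\ln\ln d$ and $\ln^2d$. So a logarithmic Nemirovski inequality does not automatically extend to nonlinear functions, but we do not know the exact order in this regime. The expansion in Section 4.3 needs $M$ to be a power of the degree $m$, and a better lower bound would have to avoid this constraint.

## Appendix

*Proof of Lemma 2.2.* Start from the trivial partition. Given $\mathcal P$, put $\theta=\mathbb E[z\mid\mathcal P]$ and $\xi=z-\theta$. Suppose that $\mathbb E\langle a,\xi\rangle^2>\eta$ for some unit vector $a$. Split every cell according to the sign $\sigma\in\{-1,1\}$ of $\langle a,\xi\rangle$, and let $\theta'$ be the new conditional expectation. Since $|\xi|\le2$,

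$$\mathbb E[\sigma\langle a,\theta'-\theta\rangle]=\mathbb E|\langle a,\xi\rangle|\ge\eta/2.$$

Therefore $\mathbb E|\theta'|^2-\mathbb E|\theta|^2=\mathbb E|\theta'-\theta|^2\ge\eta^2/4$. As $\mathbb E|\theta|^2\le1$ at every stage, the procedure stops after at most $4/\eta^2$ steps. For the final partition, conditioning on $\tilde\xi$ gives $\mathbb E\langle\xi,\tilde\xi\rangle^2\le\eta\,\mathbb E|\xi|^2\le\eta$. □

*Proof of Lemma 2.3.* By duality, it suffices to bound $\mathbb E\langle u_1,\Gamma u_2\rangle$ for $\Gamma=\sum_a\gamma_aA_a$, where the matrices $A_a$ satisfy $\sum_a\|A_a\|_{\rm HS}^2=1$.

Put $\delta=\sqrt\eta$. Let $P_1$ and $P_2$ be the spectral projections of $\sum_aA_aA_a^T$ and $\sum_aA_a^TA_a$ on the eigenvalues larger than $\delta$. Their ranks are at most $1/\delta$. Since $\|\mathbb Eu_ru_r^T\|_{\rm HS}^2=\mathbb E\langle u_r,\tilde u_r\rangle^2$,

$$\mathbb E|P_ru_r|^2\le\|P_r\|_{\rm HS}\,\|\mathbb Eu_ru_r^T\|_{\rm HS}\le\sqrt{\eta/\delta}=\eta^{1/4}.$$

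Let $C_a=(1-P_1)A_a(1-P_2)$ and $\Gamma'=\sum_a\gamma_aC_a$. The positive matrices $\sum_aC_aC_a^T$ and $\sum_aC_a^TC_a$ have norm at most $\delta$ and trace at most 1. Wick's formula gives

$$\mathbb E\operatorname{tr}\big[(\Gamma'\Gamma'^T)^2\big]=\operatorname{tr}\Big[\Big(\sum_aC_aC_a^T\Big)^2\Big]+\operatorname{tr}\Big[\Big(\sum_aC_a^TC_a\Big)^2\Big]+\sum_{a,b}\operatorname{tr}\big[(C_aC_b^T)^2\big].$$

The last sum is at most $\sum_{a,b}\|C_aC_b^T\|_{\rm HS}^2$, which equals the second term. Thus $\mathbb E\|\Gamma'\|_{\rm op}^4\le3\delta$.

Finally,

$$\langle u_1,\Gamma u_2\rangle\le2\|\Gamma\|_{\rm HS}\big(|P_1u_1|+|P_2u_2|\big)+4\|\Gamma'\|_{\rm op}.$$

Since $\mathbb E\|\Gamma\|_{\rm HS}^2=1$, the Cauchy–Schwarz inequality bounds the expectation by $(4+4\cdot3^{1/4})\,\eta^{1/8}\le10\,\eta^{1/8}$. □

## References

[1] Areshidze, N. (2026). Rademacher type and Enflo type revisited. arXiv:2609.32666.

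[2] Ball, K. (1997). An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1–58. Cambridge University Press.

[3] Borwein, P. and Erdélyi, T. (1995). *Polynomials and Polynomial Inequalities*. Springer, New York.

[4] Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities: A Nonasymptotic Theory of Independence*. Oxford University Press.

[5] Dümbgen, L., van de Geer, S. A., Veraar, M. C. and Wellner, J. A. (2010). Nemirovski's inequalities revisited. *Am. Math. Mon.* **117** 138–160.

[6] Eldan, R. (2018). Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations. *Geom. Funct. Anal.* **28** 1548–1596.

[7] Frieze, A. and Kannan, R. (1999). Quick approximation to matrices and applications. *Combinatorica* **19** 175–220.

[8] Ivanisvili, P., van Handel, R. and Volberg, A. (2020). Rademacher type and Enflo type coincide. *Ann. of Math.* **192** 665–678.

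[9] Kar, P. and Karnick, H. (2012). Random feature maps for dot product kernels. In *Proceedings of AISTATS 2012*, 583–591.

[10] Lust-Piquard, F. (1986). Inégalités de Khintchine dans $C_p$ ($1<p<\infty$). *C. R. Acad. Sci. Paris* **303** 289–292.

[11] Massart, P. and Rossignol, R. (2013). Around Nemirovski's inequality. *IMS Collections* **9** 254–265.

[12] Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Mathematics* **1206** 167–241. Springer, Berlin.

[13] Talagrand, M. (1993). Isoperimetry, logarithmic Sobolev inequalities on the discrete cube, and Margulis' graph connectivity theorem. *Geom. Funct. Anal.* **3** 295–314.
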